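# Sparse Matrix Chain Products in the Independence Model: Near-Minimum Total Size in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order in which to multiply $n$ sparse matrices when the sizes of the partial products are estimated by the independence model. The same problem arises in choosing a bushy join order for a chain query, and its standard solution takes $O(n^3)$ time. We find an order whose total size, counting the given matrices and all the products, is within a factor $1+\varepsilon$ of the minimum. The algorithm is deterministic and takes $n(\varepsilon^{-1}\log n)^{O(1)}$ arithmetic operations, for all dimensions and densities. We also reduce the search for three pairwise disjoint sets, which includes Orthogonal Vectors, to finding an exact optimum. If the given matrices are not counted, the reduction applies to every approximation factor. It produces a chain of linear length, with numbers that are exponential in the size of the ground set.

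## 1. Introduction

Suppose that we have to form

$$M=M_1\times M_2\times\cdots\times M_n,\qquad n\ge2, \tag{1}$$

where $M_l$ has $w_{l-1}$ rows and $w_l$ columns. In the *independence model*, each entry of $M_l$ is nonzero independently with probability $m_l/(w_{l-1}w_l)>0$. The expected number of nonzero terms in $M_{i+1}\times\cdots\times M_j$ is then

$$s(i,j)=\frac{m_{i+1}m_{i+2}\cdots m_j}{w_{i+1}w_{i+2}\cdots w_{j-1}}. \tag{2}$$

We call this the *size* of the partial product. It is the expected number of scalar multiplications needed to form the product from its two factors, if terms that fall on the same entry are kept apart. The model is therefore meant for chains in which such coincidences are rare. Formula (2) is also the usual estimate for a join of consecutive relations, with cardinalities $m_l$ and selectivities $1/w_l$.

The *cost* of an order is the sum of the sizes of its $n-1$ products. Its *total size* is the cost plus $S=m_1+\cdots+m_n$, the size of the input that every order has to read. We write $C$ for the minimum cost.

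For dense matrices, Hu and Shing [10] minimize the number of operations in $O(n\log n)$ time; corrected proofs appear in [16]. They work with a polygon whose vertices carry one weight each, and show that an optimum partition joins the lightest vertex to the next two. In [12] and [19], this idea gives $O(n^2)$ algorithms, which extend to symmetric monotone triangle costs. For sparse matrices there is no single ranking of the vertices. A position may be a good left end for a partial product and a bad right end.

In [9], sparse chains are ordered by estimating the sizes and applying the cubic dynamic program. The same program is standard for chain queries [13]. The quadrangle inequality of [19] gives $O(n^2)$ time when extending a partial product never reduces its size. Methods based on matrix multiplication [18], even with the recent subcubic min-plus product [3], still fill a table of quadratic size.

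In [11], an optimum is found among the orders that add one relation at a time. The approximation scheme of [17] handles arbitrary queries in exponential time, and that of [14] handles Cartesian products in polynomial time. We know of no earlier subquadratic approximation scheme for the sizes (2).

Our main result, Theorem 2, finds an order of total size at most $(1+\varepsilon)(S+C)$ in $n(\varepsilon^{-1}\log n)^{O(1)}$ time. Arithmetic operations and comparisons are counted at unit cost, and the bound does not depend on the magnitudes of the numbers.

Theorem 3 concerns the two ways in which one might try to strengthen this: taking $\varepsilon=0$, or leaving out $S$. Either one, for sufficiently large numbers, would solve Orthogonal Vectors and its three-set analogue. The hardness results of [2] for polygon partitioning need triangle costs of growing rank, or of slice rank three. Our costs have rank one.

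Several ideas come from elsewhere. The polygon, the fans and the idea of a single sweep are from [10], and Corollary 1 is an analogue of the heuristic in [8]. Lemma 3 is an exchange argument of the kind used for typical sequences and dealternation [6, 7]. Restricting a dynamic program to a few positions at each scale follows Arora's portals [4]; see [15] for interval recurrences. Lemma 5 chooses a threshold by averaging, as in [5]. The three-part layout in Theorem 3 follows the reduction from cliques to parsing in [1].

## 2. Partitioning a polygon with two weights at each vertex

Take a convex polygon with vertices $0,1,\dots,n$. Vertex $i$ has a *left weight* $u_i\ge0$ and a *right weight* $v_i\ge0$. For $i<j$, the *segment* $i\text{–}j$ has size $u_iv_j$. The segments $i\text{–}(i+1)$ are the *sides*, $0\text{–}n$ is the *base*, and the other segments are *arcs*. Let $S$ be the sum of the sizes of the sides, and let $B$ be the size of the base.

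A *partition* divides the polygon into triangles by noncrossing arcs. A triangle $(i,k,j)$ with $i<k<j$ has *middle vertex* $k$ and costs $u_iv_j$. The cost $c(T)$ of a partition $T$ is the sum of the costs of its triangles, or equivalently the sum of the sizes of its arcs and base. The minimum cost is $C$, so $B\le C$.

Any subsequence of the vertices forms a polygon with its own sides and base. A polygon with two vertices has cost zero. Reversing the vertices and exchanging $u$ with $v$ preserves all costs, so each statement below has a *mirror image*.

**Lemma 1.** Ordering the chain (1) with sizes (2) is equivalent to partitioning a polygon with positive weights.

*Proof.* As in [10], the triangle $(i,k,j)$ stands for multiplying $M_{i+1}\cdots M_k$ by $M_{k+1}\cdots M_j$, and orders correspond to partitions. Put $u_0=1$, and for $i\ge1$ put $v_i=s(0,i)$ and $u_i=w_i/v_i$. Then $s(i,j)=u_iv_j$.

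Conversely, given positive weights, put $w_i=\Lambda u_iv_i$ and $m_l=\Lambda u_{l-1}v_l$. Then $s(i,j)=\Lambda u_iv_j$. A large $\Lambda$ makes all densities small, and integer weights and $\Lambda$ give integer dimensions. ∎

Other sizes have this product form too. A partial contraction of a tensor train with bond dimensions $w_i$ and open dimensions $d_l$ has $w_iw_jd_{i+1}\cdots d_j$ entries. Our algorithm therefore also applies to the total number of entries stored in contracting a tensor train by adjacent contractions.

The next lemma is used whenever part of a partition has to be rebuilt.

**Lemma 2.** Let $0<\delta\le\frac12$ and $\lambda\ge0$. For a polygon $0,\dots,r$ with $r\ge2$, one can find in $O(r)$ time a partition of cost at most

$$(1+2\delta)u_0v_r+r\lambda v_r+\sum_{\substack{0<t<r-1\\ u_t>\lambda}}\min\{u_t/\delta,\ \max(u_0,\lambda)\}\,v_{t+1}. \tag{3}$$

*Proof.* Keep vertex $0$ and sweep through $t=1,\dots,r-2$. Keep $t$ if $u_t\le\lambda$, or if $u_t<\delta u_z$, where $z$ is the last vertex kept. Finally keep $r-1$. Let the kept vertices be $z_0<\dots<z_s$.

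Use the triangles $(z_a,z_{a+1},r)$ for $a<s$. For each $t$ not kept, use the triangle $(z,t,t+1)$, where $z$ is the last kept vertex before $t$.

By induction, $u_{z_a}\le\max(\delta^au_0,\lambda)$ for $a<s$. Since $1/(1-\delta)\le1+2\delta$, the first two terms of (3) pay for the triangles at $r$. If $t$ is not kept, then $u_t>\lambda$, $u_z\le u_t/\delta$ and $u_z\le\max(u_0,\lambda)$. So the sum pays for the other triangles. ∎

**Corollary 1.** A partition of cost at most $2(S+B)$ can be found in $O(n)$ time.

*Proof.* Take $\delta=\frac12$ and $\lambda=0$. ∎

## 3. Polygons with few distinct weights

In this section the left weights take at most $L$ values, and so do the right weights. Section 4 reduces the general problem to this case.

Fix a side $m\text{–}(m+1)$. A segment $i\text{–}j$ of a partition is *spanning* if $i\le m<j$. The spanning segments form a nested sequence from the base to the fixed side. A *step* from one to the next moves one end and keeps the other.

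A *run* is a maximal sequence of consecutive steps that keep the same end. The triangles of a run form a fan, and the end that is kept is its *center*. Thus the centers are exactly the vertices that lie on two or more spanning segments.

**Lemma 3.** For any fixed side, some optimum partition has at most $4L$ centers.

*Proof.* A step from $i\text{–}j$ to $i'\text{–}j$ removes the triangle $(i,i',j)$ and the subpolygon $i,\dots,i'$. The triangle costs the weight of the end that moves times the weight of the center. The same holds for steps on the right. We may interleave the left steps and the right steps in any other way, keeping the partitions of the removed subpolygons, and we again obtain a partition.

Choose an optimum partition with the fewest runs. Let $y_t$ be the weight of the center of run $t$, meaning $u$ for a left end and $v$ for a right end. The two kinds of run alternate.

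Suppose that runs $t,\dots,t+3$ exist, and exchange the middle two. The steps of run $t+2$ now use the center of run $t$, and those of run $t+1$ use the center of run $t+3$. The number of runs decreases. The cost does not increase if $y_t\le y_{t+2}$ and $y_{t+3}\le y_{t+1}$. Hence

$$y_t\le y_{t+2}\quad\text{implies}\quad y_{t+1}<y_{t+3}.$$

So once a difference $y_{t+2}-y_t$ is nonnegative, all later differences are positive. Each of the sequences $y_1,y_3,\dots$ and $y_2,y_4,\dots$ therefore splits into two strictly monotone sequences, and has at most $2L$ terms. ∎

The few centers can still lie anywhere. We next move them to positions that are known in advance.

Let $X=\{e,\dots,f\}$, where $0<e\le f<m$. The *signature* of $x\in X$ is

$$\bigl(u_x,\ v_x,\ \min\{u_z:x<z\le f\}\bigr),$$

where an empty minimum is $\infty$. For each signature that occurs, take the last vertex $k'$ of $X$ having it. If $k'<f$, take also the first vertex $k''$ of least left weight in $\{k'+1,\dots,f\}$. These are the *representatives* of $X$.

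There are $O(L^3)$ representatives. Those of a final part $\{e',\dots,f\}$ of $X$ are also representatives of $X$. To the right of $m+1$ we use the mirror image of this definition.

**Lemma 4.** Let $0<\delta\le\frac12$, and suppose that the sizes of the sides from $e-1$ to $f+1$ sum to at most $\theta$. For every partition $T$ there is a partition $T'$ with

$$c(T')\le(1+2\delta)\,c(T)+2\theta/\delta$$

in which each center is either a representative of $X$ or a center of $T$ outside $X$.

*Proof.* We first prove a one-sided statement.

(∗) Let $k,k'\in X$ and $j>f$. Suppose that $u_{k'}=u_k$ and $\min_{k'<z\le f}u_z\le\min_{k<z\le f}u_z$. Then any partition $T_1$ of $k,\dots,j$ can be changed into a partition of $k',\dots,j$ of cost at most $(1+2\delta)c(T_1)+\theta/\delta$.

There are two cases.

(i) $k=f$. Replace $k$ by $k'$ in every triangle. If $k'<f$, it remains to partition $k',\dots,f+1$, whose base has the same size as the side $f\text{–}(f+1)$. Since $1+2\delta\le1/\delta$, Lemma 2 with $\lambda=0$ does this at cost at most $\theta/\delta$.

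(ii) $k<f$. Then $k'<f$ too. Let $k''$ be the first vertex of least left weight in $\{k'+1,\dots,f\}$. Let $y$ be the first vertex after $f$ that is joined to $k$ in $T_1$. Then $T_1$ has a triangle $(k,z,y)$ with $k<z\le f$. We build the new partition from four parts.

- (a) Keep the triangles outside $k,\dots,y$, replacing $k$ by $k'$. Their costs do not change.
- (b) Keep the triangles inside $z,\dots,y$ whose middle vertex is after $f$. Whenever the first vertex of such a triangle is in $X$, replace it by $k''$. This contracts $z,\dots,f$ to one vertex and gives a partition of $k'',f+1,\dots,y$. By the hypothesis on the minima, no cost increases.
- (c) Partition $k'',\dots,f+1$ by the fan from $k''$. Its triangle $(k'',x,x+1)$ costs at most the size of the side $x\text{–}(x+1)$.
- (d) Partition the polygon $k',\dots,k'',y$ by Lemma 2 with $\lambda=0$. This costs at most $(1+2\delta)u_kv_y$, plus $1/\delta$ times the sizes of the sides between $k'$ and $k''$.

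The discarded triangle $(k,z,y)$ cost $u_kv_y$, and (c) and (d) charge different sides. This proves (∗).

Now take the shortest segment $i\text{–}j$ of $T$ with $i<e$ and $j>f$. Its triangle $(i,k,j)$ has $k\in X$. Let $k'\ge k$ be the last vertex of $X$ with the signature of $k$. Replace the triangle by $(i,k',j)$, which has the same cost.

Apply (∗) to $k,\dots,j$ and its mirror image to $i,\dots,k$. The mirror hypothesis holds because $v_{k'}=v_k$ and $\{e,\dots,k'-1\}$ contains $\{e,\dots,k-1\}$. This gives $T'$ with the stated cost.

It remains to find the centers of $T'$. Segments with both ends outside $X$ are unchanged, and the work on $i,\dots,k$ involves no spanning segment. If $k=f$, then $k'=k$ and no spanning segment changes, so $k'$ is the only possible center in $X$.

Otherwise we used case (ii). A vertex of $X$ other than $k'$ and $k''$ now lies on at most one spanning segment, which goes to $y$. A vertex $w\le m$ outside $X$ keeps its spanning segments. A vertex $w>m$ other than $y$ has no more neighbors in $X$ than before. Finally, if $y>m$, then $y$ was already a center, being joined to both $k$ and $z$. ∎

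We now give the algorithm.

**Algorithm I**

*Input:* a polygon with nonnegative weights, at most $L$ values of each kind, and $0<\varepsilon<1$.

*Output:* a partition.

*Step 0.* Put $h=\lceil\log_2(n+1)\rceil$, $\delta=\varepsilon/(16Lh)$ and $K=\lceil 8Lh/(\delta\varepsilon)\rceil$.

*Step 1.* Halve the sequence $0,\dots,n$ repeatedly, down to single vertices. The sets obtained are the *ranges*, and they form a binary tree of height $h$. For a range $D$ with two or more vertices, the side $m\text{–}(m+1)$ between its halves is its *middle side*. Let $S_D$ be the sum of the sizes of the sides within $D$.

*Step 2.* In each such $D$, mark the first and last vertices, $m$ and $m+1$. Scan the sides of $D$, adding up their sizes. Whenever the sum exceeds $S_D/K$, mark both ends of the current side and reset the sum to zero.

A maximal sequence of unmarked vertices is a *cell*. There are $O(K)$ cells, and the sides that touch any one cell have sizes summing to at most $S_D/K$. *Choose* for $D$ its marked vertices and the representatives of its cells.

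For every range $D$, let $P(D)$ be the set of its vertices that are chosen for $D$ or for a range containing $D$.

*Step 3.* A *piece* of $D$ is a polygon $a,a+1,\dots,b$, with $a\le b$ in $P(D)$, possibly preceded by one dummy vertex and possibly followed by one. A first dummy may have any of the $L$ left weights, and a last dummy any of the $L$ right weights.

Working upward in the tree, compute a value $F(Q)$ for each piece $Q$ of each range $D$, as follows.

- If $D$ is a single vertex, then $Q$ has at most three vertices, and $F(Q)$ is the cost of its only partition.
- If $a,\dots,b$ lies in one half of $D$, copy the value from that half.
- If $Q$ is just the middle side, put $F(Q)=0$.
- Otherwise let $i$ and $j$ be the first and last vertices of $Q$. Take the minimum, over all $k\in P(D)$ strictly between them in $Q$, of

$$\begin{cases}F(i,\dots,k,j^*)+F(k,\dots,j)&\text{if }k\le m,\\ F(i^*,k,\dots,j)+F(i,\dots,k)&\text{if }k>m.\end{cases} \tag{4}$$

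Here $i^*$ and $j^*$ are dummies with weights $u_i$ and $v_j$. In each line, the first term is a piece of a half of $D$. The second is a shorter piece of $D$ that contains the middle side.

*Step 4.* Trace the minimizing choices for the piece $0,\dots,n$, and output the partition they describe.

Each choice in (4) divides $Q$ along $k\text{–}j$ or $i\text{–}k$. Hence $F(Q)$ is always the cost of an actual partition of $Q$.

**Theorem 1.** If the nonnegative weights take at most $L$ values of each kind, Algorithm I finds a partition of cost at most $(1+\varepsilon)(C+\varepsilon S)$ in $O(nL^{12}\varepsilon^{-4}\log^7n)$ time.

*Proof.* Let $\gamma=(1+2\delta)^{4L}$. For a piece $Q$ of $D$, let $C(Q)$ be its minimum cost. Let $E_D(Q)$ be the sum of $S_{D'}$ over the ranges $D'\subseteq D$ whose middle side lies between $a$ and $b$. We show by induction on the height $g$ of $D$ that

$$F(Q)\le\gamma^g\Bigl(C(Q)+\frac{\varepsilon}{h}E_D(Q)\Bigr). \tag{5}$$

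Only pieces that contain the middle side of $D$ need an argument.

By Lemma 3, such a piece has an optimum partition with at most $4L$ centers relative to that side. Suppose that some center is neither a dummy nor a member of $P(D)$. It lies in a cell, say to the left of $m$, and it comes after $a$. Apply Lemma 4 to the part of that cell after $a$, with $\theta=S_D/K$. This reduces the number of such centers. On the right we use the mirror image.

After at most $4L$ applications, we have a partition $T'$ whose centers are all dummies or members of $P(D)$, and

$$c(T')\le\gamma\Bigl(C(Q)+\frac{8LS_D}{K\delta}\Bigr)\le\gamma\Bigl(C(Q)+\frac\varepsilon hS_D\Bigr).$$

The moving end of a run of $T'$ stops at the center of the next run, or at $m$ or $m+1$. So it stops in $P(D)$, and the runs give a sequence of permitted choices in (4).

Let $Q_1,Q_2,\dots$ be the pieces of the halves that these choices cut off. Then $F(Q)\le\sum F(Q_t)$. The triangles of $T'$ partition these pieces, so $\sum C(Q_t)\le c(T')$. No two of the pieces share a side of the original polygon, and none contains the middle side. Their $E$-values therefore sum to at most $E_D(Q)-S_D$. By induction,

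$$F(Q)\le\gamma^{g-1}\Bigl(c(T')+\frac\varepsilon h\bigl(E_D(Q)-S_D\bigr)\Bigr),$$

which gives (5).

For the whole polygon, the $E$-value is at most $hS$, and $\gamma^h\le\exp(\varepsilon/2)\le1+\varepsilon$. This proves the bound on the cost.

We now count the time. We have $K=O(L^2h^2/\varepsilon^2)$, and every $P(D)$ has at most $\Pi=O(hKL^3)$ members. Step 3 spends $O(L^2|P(D)|^3)=O(L^2\Pi^2|D|)$ time on $D$. The numbers $|D|$ sum to $O(nh)$, which gives the stated bound. The other steps need only scanning, sorting and tracing, and take less time. ∎

## 4. The general polygon

Rounding the weights to powers of $1+\varepsilon$ is not enough to make $L$ small. The weights in Lemma 1 are long products, and can range over exponentially large ratios even when the dimensions are modest.

We therefore cut off the extreme weights, solve the resulting problem, and repair the answer. Cutting off can make a very expensive arc appear free, so the repair is essential.

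For $0<\varepsilon\le\frac12$, put $\tau=\varepsilon/n$, $r=\lceil1/\varepsilon\rceil$ and $R=\tau^{-2r-1}$. Define the *reduced weights*

$$u_i^\circ=\begin{cases}u_i&\text{if }u_i\ge1/R,\\0&\text{otherwise,}\end{cases}\qquad v_j^\circ=\min(v_j,R), \tag{6}$$

and let $c^\circ$ denote cost under these weights.

**Lemma 5.** Suppose that the weights are nonnegative, $S\le1$ and $v_n\le1$. From a partition $T$ with $c^\circ(T)\le3$, one can find in $O(n/\varepsilon)$ time a partition $T'$ with $c(T')\le c^\circ(T)+30\varepsilon$.

*Proof.* Assign to each side its true size, and to each arc and the base of $T$ its reduced size. These amounts sum to at most $4$.

For $\rho=\tau^2,\tau^4,\dots,\tau^{2r}$, the intervals $(\tau\rho,\ \rho/\tau]$ are disjoint and lie above $1/R$. Call a segment $i\text{–}j$ *critical* for $\rho$ if $u_i$ is in the corresponding interval. Choose $\rho$ so that the amounts assigned to critical segments sum to at most $4\varepsilon$.

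Erase every arc $i\text{–}k$ of $T$ with $v_k>1/\rho$. For such an arc, $u_i^\circ v_k^\circ\le3$ and $v_k^\circ>1/\rho$. Since either $u_i=u_i^\circ$ or $u_i<1/R$, we get

$$u_i\le3\rho. \tag{7}$$

The base and every remaining arc have a right end of weight at most $1/\rho$. The true size of such a segment exceeds its reduced size by at most $1/(R\rho)\le\tau$, and the two sizes agree if it is critical. Hence the true sizes of all remaining segments, including the sides, sum to at most $5$. Those of the critical ones sum to at most $4\varepsilon$.

The remaining arcs divide the polygon into faces. Keep the faces that are triangles of $T$. Together they cost at most $c^\circ(T)+\varepsilon$.

Any other face has a base $i\text{–}j$ with $v_j\le1/\rho$. Let $(i,k,j)$ be the triangle of $T$ on this base. The segment $k\text{–}j$ was not erased, so $i\text{–}k$ was, and (7) holds. Partition the face by Lemma 2 with $\delta=\frac12$ and $\lambda=\tau\rho$.

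We sum the three terms of (3) over these faces. Each remaining segment is the base of at most one face and a side of at most one face.

(i) The first term is twice the size of the base $i\text{–}j$. Since $u_i\le3\rho\le\rho/\tau$, this base is critical or has size at most $\tau$. These terms sum to at most $8\varepsilon+2n\tau=10\varepsilon$.

(ii) The second term is at most $\tau$ for each side of a face. These terms sum to at most $2n\tau=2\varepsilon$.

(iii) In the third term, a critical side of a face contributes at most twice its size. Any other side that contributes has left weight above $\rho/\tau$. By (7), it contributes at most $3\tau$ times its size. These terms sum to at most $8\varepsilon+15\tau\le16\varepsilon$.

Altogether the increase is at most $29\varepsilon$. Choosing $\rho$ takes $O(nr)$ time, and the rest takes $O(n)$ time. ∎

**Algorithm II**

*Input:* a polygon with arbitrary positive weights, and $0<\varepsilon<1$.

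*Output:* a partition.

*Step 0.* Put $\eta=\varepsilon/100$, and use $\eta$ in place of $\varepsilon$ in the steps below. Scale the right weights so that $v_n=1$. Then scale the left weights so that $S+B=1$. Now $u_0\le1$.

*Step 1.* Apply (6), and then its mirror image. Every weight is now zero or lies in $[1/R,R]$.

*Step 2.* Round each positive weight down to a number $(1+\eta)^t/R$, with $t$ an integer.

*Step 3.* Run Algorithm I.

*Step 4.* Restore the weights of Step 1. Repair the partition by the mirror image of Lemma 5 to undo the second reduction, and then by Lemma 5 to undo the first.

**Theorem 2.** For arbitrary positive weights and $0<\varepsilon<1$, Algorithm II finds a partition $T$ with

$$c(T)\le C+\varepsilon(S+B),\qquad\text{and hence}\qquad S+c(T)\le(1+\varepsilon)(S+C).$$

It is deterministic and uses $n(\varepsilon^{-1}\log n)^{O(1)}$ arithmetic operations and comparisons.

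*Proof.* Scaling multiplies all sizes by the same number, so we may assume that $S+B=1$. Then $C\le2$ by Corollary 1.

Steps 1 and 2 only lower weights, so they increase neither $S$ nor the minimum cost. By Theorem 1, the partition of Step 3 has rounded cost at most $(1+\eta)(C+\eta)$. Under the weights of Step 1 it costs at most

$$(1+\eta)^3(C+\eta)\le C+8\eta.$$

The first repair gives a cost of at most $C+38\eta$, and the second gives at most $C+68\eta\le C+\varepsilon$. Before each repair the cost is below $3$, the sides sum to at most $1$, and $u_0,v_n\le1$. So both applications of Lemma 5 are valid. The second inequality of the theorem follows from $B\le C$.

After Step 2, the number of distinct weights is

$$L=O(\eta^{-1}\log R)=O\bigl(\varepsilon^{-2}\log(n/\varepsilon)\bigr).$$

The rounding is done by binary search in a table of these values. Step 3 takes $O(n\varepsilon^{-28}\log^{19}(n/\varepsilon))$ time and dominates the other steps. ∎

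## 5. The difficulty of optimum partitions

Theorem 2 allows an error proportional to $S$. We now show what it would take to do without this allowance.

In the *disjoint triple problem* we are given three nonempty families $\mathcal A,\mathcal B,\mathcal C$ of subsets of $\{1,\dots,d\}$. We must decide whether some $a\in\mathcal A$, $b\in\mathcal B$ and $c\in\mathcal C$ are pairwise disjoint. Let $N$ be the number of sets plus the sum of their cardinalities. The case $\mathcal B=\{\emptyset\}$ is the Orthogonal Vectors problem.

We shall give each vertex two integer *labels* $p_i$ and $q_i$. A partition is *admissible* if $p_i+q_j\ge0$ for its base and for each of its arcs $i\text{–}j$. Nothing is required of the sides.

**Lemma 6.** Let $i\text{–}j$ be a segment of an admissible partition, and let $i<s<t<j$. Put

$$p^*=\max_{i\le x<s}p_x,\qquad q^*=\max_{t<y\le j}q_y.$$

If $p_s<-q^*$ and $q_t<-p^*$, then the partition has a triangle $(x,z,y)$ with

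$$i\le x<s<z<t<y\le j,\qquad p_z\ge-q^*,\qquad q_z\ge-p^*.$$

*Proof.* Take the shortest segment $x\text{–}y$ of the partition with $i\le x<s$ and $t<y\le j$. Its triangle $(x,z,y)$ has $s\le z\le t$. If $z<t$, then $z\text{–}y$ is an arc, so $p_z\ge-q^*$. This excludes $z=s$. If $z>s$, then $x\text{–}z$ is an arc, so $q_z\ge-p^*$. This excludes $z=t$. ∎

**Theorem 3.** Given a disjoint triple instance and $\alpha\ge1$, one can construct a polygon with $O(N)$ vertices such that any partition of cost at most $\alpha C$ decides the instance in $O(N)$ further time. The weights are integer powers of two with exponents $O(d\log(\alpha N))$. These exponents can be computed in $O(N+d)$ operations.

*Proof.* Put $g=d+1$ and $H=2g+2$. The *forward wing* of a set $\{t_1<\dots<t_r\}\subseteq\{1,\dots,H-1\}$ is a sequence of vertices whose $q$-labels are all $-H$ and whose $p$-labels are

$$t_1,\ -t_1-1,\ t_2,\ -t_2-1,\ \dots,\ t_r,\ -t_r-1,\ H.$$

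Call the vertex with label $t>0$ *key* $t$, and the vertex with label $-t-1$ *gate* $t$. The *backward wing* is the mirror image, with $p$ and $q$ exchanged.

Writing $a+g$ for $\{t+g:t\in a\}$, put

$$X(a)=a\cup\{g\}\cup(a+g)\cup\{2g\},\qquad Y(b)=(b+g)\cup\{2g+1\}.$$

The polygon consists of the following parts, in order.

1. Three vertices with $p$-labels $0,\ -g-1,\ H$ and $q$-labels $-H$.
2. For each $a\in\mathcal A$, the forward wing of $X(a)$. Its smallest key is the *head* $h_a$, and the $q$-label of the head is changed to $g+1$.
3. For each $b\in\mathcal B$, the backward wing of $Y(b)$, a *pivot* with $p=q=-g$, and the forward wing of $Y(b)$.
4. For each $c\in\mathcal C$, the backward wing of $X(c)$. Its smallest key is the head $h_c$, and the $p$-label of the head is changed to $g+1$.
5. The mirror image of part 1.

All labels lie in $[-H,H]$. We claim that an admissible partition exists exactly when a disjoint triple does.

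*From a triple to a partition.* Suppose that a segment joins key $t$ of a forward wing to key $t'$ of a later backward wing. If $t<t'$, we can move its left end to gate $t$ and then to the next key. Both new segments satisfy the label condition. If $t'<t$, we can move the right end in the same way.

Thus we can merge the two lists of keys until the keys at the two ends are equal. If both equal $H$, a fan from the left end finishes the enclosed polygon.

Let $a,b,c$ be pairwise disjoint. Use the triangles $(0,h_a,n)$ and $(h_a,h_c,n)$. Partition $0,\dots,h_a$ by $(0,1,h_a)$, $(1,2,h_a)$ and the fan from vertex $2$. Partition $h_c,\dots,n$ in the mirror way.

Now merge, starting from $h_a\text{–}h_c$. Since $a\cap c=\emptyset$, both ends reach key $g$. Join these two keys to the pivot of $b$. The labels on both new arcs sum to zero.

On the left arc, move the right end from the pivot to the adjacent key, and merge again. Since $a\cap b=\emptyset$, both ends reach key $H$. The right arc is handled in the same way, using $b\cap c=\emptyset$. The resulting partition is admissible.

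*From a partition to a triple.* Fix an admissible partition. Whenever Lemma 6 applies, we have $p^*,q^*<H$. The vertex $z$ that it supplies then has both labels above $-H$, so $z$ is a head or a pivot. We first exclude two kinds of segment.

(A) *No segment joins a vertex that precedes gate $2g$ in a wing of part 2 to a later head of part 2.*

Otherwise take a shortest such segment $i\text{–}j$. Apply Lemma 6 with $s$ that gate and $t=j-1$. Here $p^*=2g$, $q^*=g+1$, $p_s=-2g-1$ and $q_t=-H$. The vertex $z$ is a head of part 2, and $x\text{–}z$ is a shorter segment of the same kind. The mirror image of (A) holds for part 4.

(B) *No segment joins a pivot to a vertex $j$ belonging to a later set of $\mathcal B$, if $j$ comes after that set's backward gate $2g+1$ and no later than its pivot.*

Otherwise take a shortest such segment. Apply Lemma 6 with $s$ the forward gate $2g+1$ of the earlier set and $t$ the backward gate $2g+1$ of the later set. Here $p^*=q^*=2g+1$ and $p_s=q_t=-H$. The vertex $z$ is a pivot, and $z\text{–}y$ is a shorter segment of the same kind.

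We now find the triple in four steps.

(i) Apply Lemma 6 to the base, with $s=1$ and $t=n-1$. It gives a triangle $(0,z,n)$ in which $z$ has nonnegative labels, so $z$ is a head. By mirror symmetry, assume that $z=h_a$ with $a\in\mathcal A$.

(ii) Apply Lemma 6 to $h_a\text{–}n$, with $s=h_a+1$ and $t=n-1$. Here $p^*\le g$ and $q^*=0$. It gives a triangle $(h_a,z,n)$ with $p_z\ge0$. By (A), $z=h_c$ for some $c\in\mathcal C$.

(iii) Let $r\le g$ be the least common element of $X(a)$ and $X(c)$. Apply Lemma 6 to $h_a\text{–}h_c$ and the two gates $r$, so that $p^*=q^*=r$. It gives a triangle $(x,z,y)$. By (A) and its mirror image, $z$ is the pivot of some $b\in\mathcal B$. Its labels give $-g\ge-r$. Hence $r=g$, and $a\cap c=\emptyset$.

(iv) Suppose that $a$ and $b$ share an element, and let $r'$ be that element plus $g$. Apply Lemma 6 to $x\text{–}z$, using gate $r'$ in the wing of $a$ and gate $r'$ in the backward wing of $b$. Here $p^*=q^*=r'$. We obtain a triangle $(x',z',y')$. If $z'$ is a head, then $x'\text{–}z'$ contradicts (A). If it is a pivot, then $z'\text{–}y'$ contradicts (B). So $a\cap b=\emptyset$. The mirror argument on $z\text{–}y$ gives $b\cap c=\emptyset$.

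This proves the claim.

*The weights.* Let $Z$ be the least power of two above $\alpha n$, and put

$$u_i=Z^{H-p_i},\qquad v_i=Z^{H-q_i}.$$

An admissible partition costs at most $nZ^{2H}$. Any other partition costs at least $Z^{2H+1}>\alpha nZ^{2H}$. Hence a partition of cost at most $\alpha C$ is admissible exactly when a disjoint triple exists. Admissibility is checked in $O(n)$ time. After a bucket sort of the sets, the exponents are written down in $O(N)$ operations. ∎

**Corollary 2.** Suppose that, for $\beta$-bit positive integer weights, a partition within a fixed polynomial factor of the minimum cost can be found in $n^{\kappa}\beta^{O(1)}$ time. Then the disjoint triple problem, and with it Orthogonal Vectors, can be solved in $N^{\kappa}(d\log N)^{O(1)}$ time. For each fixed $k$, a clique on $3k$ vertices in a graph with $\nu$ vertices can then be detected in $\nu^{\kappa k+O(1)}$ time.

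*Proof.* The first statement follows from Theorem 3.

For the second, let each $k$-clique $Q$ give one set in each family. Reserve one copy of the vertex set for each pair of families. On that copy, the set in one family of the pair is $Q$ itself. The set in the other family consists of the vertices that are not common neighbors of $Q$. Three sets are pairwise disjoint exactly when their cliques together form a $3k$-clique. Here $N=O(\nu^{k+1})$ and $d=3\nu$. ∎

Thus $\kappa<2$ would refute the Orthogonal Vectors hypothesis. A combinatorial algorithm with $\kappa<3$ would improve polynomially on exhaustive search for large fixed cliques. Several hypotheses of this general kind were refuted in 2026 (see [3] and the list in [20]), so what we assert is the reduction itself.

## 6. Conclusion

For sparse chains in the independence model, and for chain queries, the total size can be brought within $1+\varepsilon$ of its minimum in near-linear time. The reason is that, after rounding, only a few fans need to pass over any one side, and their centers can be moved cheaply to positions chosen in advance. An exact algorithm as fast as the one for dense chains, allowing a polynomial factor in the length of the numbers, would solve the disjoint triple problem in $N(d\log N)^{O(1)}$ time.

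The exponents in Theorem 2 are large, and we make no claim that Algorithm II is practical. The single sweep of Corollary 1 is easy to implement and gives at most three times the minimum total size. Theorem 3 uses large weights, and we have not determined the complexity of the exact problem for polynomially bounded integer weights.

## References

1. A. Abboud, A. Backurs and V. Vassilevska Williams, "If the Current Clique Algorithms Are Optimal, So Is Valiant's Parser," Proc. FOCS, 2015.
2. J. Alman, E. Turok, H. Yu and H. Zhang, "Tensor Ranks and the Fine-Grained Complexity of Dynamic Programming," arXiv:2309.04683.
3. J. Alman and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783.
4. S. Arora, "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems," J. ACM 45, 1998.
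5. B. S. Baker, "Approximation Algorithms for NP-Complete Problems on Planar Graphs," J. ACM 41, 1994.
6. H. L. Bodlaender and T. Kloks, "Efficient and Constructive Algorithms for the Pathwidth and Treewidth of Graphs," J. Algorithms 21, 1996.
7. M. Bojańczyk and M. Pilipczuk, "Optimizing Tree Decompositions in MSO," Proc. STACS, 2017.
8. F. Y. Chin, "An O(n) Algorithm for Determining a Near-Optimal Computation Order of Matrix Chain Products," Comm. ACM 21, 1978.
9. E. Cohen, "Structure Prediction and Computation of Sparse Matrix Products," J. Combinatorial Optimization 2, 1998.
10. T. C. Hu and M. T. Shing, "Computation of Matrix Chain Products, Part I, Part II," Report STAN-CS-81-875, Stanford University, 1981; SIAM J. Comput. 11, 1982, and 13, 1984.
11. T. Ibaraki and T. Kameda, "On the Optimal Nesting Order for Computing N-Relational Joins," ACM Trans. Database Systems 9, 1984.
12. T. Le and D. Gusfield, "Matrix Chain Multiplication and Polygon Triangulation Revisited and Generalized," arXiv:2104.01777.
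13. K. Ono and G. M. Lohman, "Measuring the Complexity of Join Enumeration in Query Optimization," Proc. VLDB, 1990.
14. M. Ottavy, A. Ghosh, P. Koiran, A. Newman, F. Schwarzentruber, B. D. Sullivan and S. Thomassé, "Approximation Algorithms for Product Query Optimization," arXiv:2611.24239.
15. B. Saha, "Fast & Space-Efficient Approximations of Language Edit Distance and RNA Folding: An Amnesic Dynamic Programming Approach," Proc. FOCS, 2017.
16. O. Schwartz and E. Weiss, "Revisiting 'Computation of Matrix Chain Products'," SIAM J. Comput. 48, 2019.
17. M. Stoian and A. Kipf, "DPconv: Super-Polynomially Faster Join Ordering," arXiv:2409.08013.
18. L. G. Valiant, "General Context-Free Recognition in Less than Cubic Time," J. Comput. System Sci. 10, 1975.
19. F. F. Yao, "Speed-Up in Dynamic Programming," SIAM J. Algebraic Discrete Methods 3, 1982.
20. "Rectangular k-Wise Matrix Multiplication, Triangle Listing, and Unified Fine-Grained Refutations," arXiv:2612.27091.
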